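# Perfect Involutions for Neural MCMC: Exact Sampling with Finitely Many Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

Involutive Neural MCMC appends $m$ standard Gaussians to the state, applies a volume-preserving involution, and accepts or rejects the result. We call the involution *perfect* if it is never rejected and the chain outputs exact independent samples from the target. We ask how many Gaussians this requires. We prove that $2n$ suffice for every log-concave density on $\mathbb R^n$, and that $2n-1$ do not. We also determine all densities for which finitely many suffice. The least number lies between $D/64$ and $CD^2$, where $D$ is a doubling index of the volumes of the level sets, and both orders occur. Every finite Gaussian mixture has a perfect involution, while no Student $t$ distribution does. Finally, for $m>n$, involutive ReLU networks approach the independent sampler in total variation if and only if a perfect involution exists.

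## 1 Introduction

Neural MCMC methods learn a proposal and rely on a Metropolis–Hastings correction to keep the target invariant [1, 4, 5]. The ideal outcome of training is a chain that draws a fresh sample from the target at every step.

Spanbauer, Freer and Mansinghka [1] build proposals from volume-preserving involutive networks acting on a state $\phi\in\mathbb R^n$ and a standard Gaussian vector $\pi\in\mathbb R^m$. They prove that these networks are universal for proposal distributions when $m=n+6$, and suggest that enough capacity therefore yields arbitrarily good samplers. However, their theorem does not control acceptance. The involution in their proof returns auxiliary coordinates of order $1/\epsilon$, so its acceptance probability tends to zero with the accuracy parameter $\epsilon$.

We ask whether the ideal sampler belongs to this class of algorithms at all:

> For which targets does some volume-preserving involution produce exact independent samples, and what is the least number $m^*$ of Gaussians it needs?

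**Contributions.**

1. We show that $m^*\le 2n$ for every log-concave target on $\mathbb R^n$, with equality for the Laplace distribution.
2. We characterize the targets with $m^*<\infty$, without regularity assumptions, and give two-sided bounds of optimal order. A mixture of two Gaussians can already need order $n^2$ auxiliary variables.
3. We show that, for $m>n$, the same threshold governs approximation by involutive networks. In particular, the choice $m=n+6$ can approach the ideal sampler for all log-concave targets exactly when $n\le6$.

After reviewing earlier work (Section 2), we reduce the question to a coupling of four real random variables and construct such couplings (Section 3). We then treat log-concave targets (Section 4), general targets (Section 5), and networks (Section 6).

## 2 Background

Let $p$ be a probability density on $\mathbb R^n$. Let $\rho(\phi,\pi)$ be the product of $p(\phi)$ and the standard Gaussian density on $\mathbb R^m$. A *volume-preserving involution* is a Borel map $f$ of $\mathbb R^{n+m}$ that preserves Lebesgue measure and satisfies $f\circ f=\mathrm{id}$.

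From the state $\phi$, the chain draws $\pi$, computes $(\phi',\pi')=f(\phi,\pi)$, and moves to $\phi'$ with probability $\min(1,\rho(\phi',\pi')/\rho(\phi,\pi))$. Its kernel $P_f$ is reversible [1, 2, 3]. Its stationary rejection rate is

$$r(f)=\int(\rho-\rho\circ f)_+=\tfrac12\|\rho-\rho\circ f\|_1. \tag{1}$$

**Definition 2.1 (Perfect involution).** We call $f$ **perfect** if $P_f(\phi,\cdot)=p$ for $p$-almost every $\phi$. Write $m^*(p)$ for the least $m$ admitting a perfect involution, or $\infty$ if there is none.

Since $p$ has no atoms, $f$ is perfect exactly when $\rho\circ f=\rho$ almost everywhere and $\phi'$ is independent of $\phi$ under $\rho$. Extra auxiliary variables can be left fixed, so every $m\ge m^*$ works.

The basic example is a standard Gaussian target with the swap $(\phi,\pi)\mapsto(\pi,\phi)$. A swap works for any target if the auxiliary law may be chosen to be $p$ itself. More generally, Piccioni and Wesołowski [8] represent reversible kernels by involutions that preserve a product probability measure. Their maps need not preserve volume.

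One might try to reduce to the Gaussian example with a volume-preserving flow. Such flows are not universal, as Draxler et al. [7] showed, and Gaussian padding does not make them exact. Indeed, if a map with constant Jacobian sends $\rho$ to a Gaussian, then $-\log\rho$ has a shifted gamma law of shape $(n+m)/2$. Dividing characteristic functions forces $-\log p$ to have a shifted gamma law of shape $n/2$. Perfect involutions turn out to exist far more widely.

That conservation of energy limits the movement of $\log p$ is familiar from Hamiltonian Monte Carlo [6]. Level-set volumes also determine the spectral gap of slice sampling, as shown by Natarovskii, Rudolf and Sprungk [10]. We know of no earlier determination of when, or with how many Gaussians, the energy constraint permits exact independence.

## 3 Energy Exchanges

For $\phi\sim p$, call $U=-\log p(\phi)$ the *energy*. Additive constants in $U$ will not matter. Write $\Gamma_k$ for a gamma variable of shape $k$ and rate 1, with density $g_k$ and distribution function $G_k$. The kinetic energy $K=|\pi|^2/2$ has the law of $\Gamma_{m/2}$.

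For $k\ge1$, the functions $g_k$, $G_k$ and $1-G_k$ are log-concave. In particular, $g_k/G_k$ is nonincreasing and $g_k/(1-G_k)$ is nondecreasing.

### 3.1 Exchanges and involutions

**Definition 3.1 (Exchange).** A **$k$-exchange** for $U$ is a random vector $(U,K,U',K')$ such that

- $U'$ is an independent copy of $U$;
- $K\sim\Gamma_k$ is independent of $U$, and $K'\sim\Gamma_k$ is independent of $U'$;
- $U+K=U'+K'$.

**Lemma 3.2.** *A perfect involution with $m$ auxiliary variables gives an $(m/2)$-exchange for the energy. The converse holds for $m\ge2$.*

*Proof.* For the first claim, take the energies before and after applying $f$.

For the converse, average the law of the exchange with that of $(U',K',U,K)$. The result is a symmetric exchange. Given this quadruple, draw $\phi$ and $\phi'$ independently from $p$ conditioned on the energies $U$ and $U'$. Then $Y=(\phi,K)$ and $Y'=(\phi',K')$ are exchangeable. Each has the product law of $p$ and $\Gamma_{m/2}$, and $\phi,\phi'$ are independent.

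We make the transition deterministic by Rosenblatt's transformation (compare [8, §5]). Take an independent uniform $\xi\in(0,1)$, and encode $(Y',\xi)$ as a real number $\zeta$ by a Borel isomorphism. The conditional distribution function $F_Y$ of $\zeta$ given $Y$ is continuous. Hence $\omega=F_Y(\zeta)$ is uniform and independent of $Y$, and $(Y,\omega)$ determines $\zeta$ almost surely.

Since $m\ge2$, we may identify $\omega$, modulo null sets, with a uniform point of the unit sphere in $\mathbb R^m$. Then $Z=(\phi,\sqrt{2K}\,\omega)$ has density $\rho$. Moreover, $Z$ and $(Y,Y',\xi)$ are almost surely Borel functions of each other.

The swap $(Y,Y',\xi)\mapsto(Y',Y,\xi)$ therefore induces a Borel map $f_0$ that preserves the law of $Z$. The set

$$S=\{z: f_0(f_0(z))=z,\ \rho(f_0(z))=\rho(z)>0\}$$

is invariant and has probability one. On $S$, the map preserves both the measure $\rho\,dz$ and the function $\rho$, so it preserves volume. Extending it by the identity outside $S$ gives a perfect involution. ∎

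**Lemma 3.3.** *If $U$ has a $k$-exchange, then $\operatorname{Var}U\le k$. Moreover, $u_0=\operatorname{ess\,inf}U$ is finite, and $\mathbb P(U-u_0>t)\le\mathbb P(\Gamma_k>t)$ for all $t$.*

*Proof.* The difference $U-U'=K'-K$ is square integrable. By independence, so is $U$. Now

$$\operatorname{Cov}(U,K')=\operatorname{Cov}(U,U+K-U')=\operatorname{Var}U,$$

and Cauchy–Schwarz gives the first claim.

For $u>u_0$, conditioning on $U\le u$ changes neither the law of $U'$ nor that of $K$. Since $U'\le U+K$, we get $\mathbb P(U'>t)\le\mathbb P(u+K>t)$. Let $u\downarrow u_0$. ∎

### 3.2 Exponential blocks

Our basic block uses one exponential variable, which is the kinetic energy of two Gaussians. The idea of letting the total energy depend on a sum comes from a discrete construction of Petrosyan and Tepanyan for interval edge-colorings [11, Lemma 4].

**Lemma 3.4.** *Let $T:[0,\infty)\to\mathbb R$ be nondecreasing and 1-Lipschitz, and fix a Borel version $T'\in[0,1]$ of its derivative. Let $E,E',R$ be standard exponentials and let $\xi$ be uniform on $(0,1)$, all independent. Put*

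$$H=T(E+E')+R\,\mathbf 1\{\xi>T'(E+E')\}.$$

*Then $H-T(E)$ is standard exponential given $E$, and $H-T(E')$ is standard exponential given $E'$.*

*Proof.* Condition on $E=a$, and let $\tau(y)=T(a+y)-T(a)$. At $\lambda\ge0$, the Laplace transform of $H-T(E)$ equals

$$\int_0^\infty e^{-y-\lambda\tau(y)}\Bigl(\tau'(y)+\frac{1-\tau'(y)}{1+\lambda}\Bigr)dy
=\frac1{1+\lambda}\int_0^\infty(1+\lambda\tau'(y))\,e^{-y-\lambda\tau(y)}dy=\frac1{1+\lambda}.$$

The second claim follows by symmetry. ∎

### 3.3 Composing blocks

For a positive integer $k$, call a random variable a **$k$-contraction** if it has the law of $T(\Gamma_k)$ for some nondecreasing 1-Lipschitz $T$.

**Lemma 3.5.** *Every $k$-contraction has a $k$-exchange.*

*Proof.* Take independent copies $(E_i,E_i',R_i,\xi_i)$, $1\le i\le k$, of the variables in Lemma 3.4. Set $U=T(\sum_iE_i)$ and $U'=T(\sum_iE_i')$. We replace the summands one at a time. Let

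$$c_i=\sum_{l<i}E_l'+\sum_{l>i}E_l.$$

Form $H_i$ by applying Lemma 3.4 to the function $T(c_i+\cdot)$ and the $i$th copy. Put

$$K_i=H_i-T(c_i+E_i),\qquad K_i'=H_i-T(c_i+E_i').$$

Condition on $E_1,\dots,E_k$ and on $(E_l',R_l,\xi_l)_{l<i}$. This fixes $c_i$, $E_i$, $U$ and $K_1,\dots,K_{i-1}$, and leaves $K_i$ standard exponential. Hence $K=\sum_iK_i$ has law $\Gamma_k$ and is independent of $U$.

Condition instead on $E_1',\dots,E_k'$ and on $(E_l,R_l,\xi_l)_{l>i}$. This fixes $c_i$, $E_i'$, $U'$ and $K'_{i+1},\dots,K'_k$, and leaves $K_i'$ standard exponential. Hence $K'=\sum_iK_i'$ has law $\Gamma_k$ and is independent of $U'$.

Finally, $c_i+E_i'=c_{i+1}+E_{i+1}$, so $K-K'$ telescopes to $U'-U$. ∎

We may also spend some auxiliary variables on smoothing the energy.

**Lemma 3.6.** *Let $W=U+N$, with $N\sim\Gamma_j$ independent of $U$. If $W$ has a $k$-exchange, then $U$ has a $(j+k)$-exchange.*

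*Proof.* Given an exchange $(W,K,W',K')$, split $W=U+N$ and $W'=U'+N'$ independently, using the conditional law of the summands given their sum. The pair $(U,N)$ is independent of $K$, and it is also independent of $(U',N')$. The symmetric statements hold for $(U',N')$. Thus $(U,N+K,U',N'+K')$ is the required exchange. ∎

We recognize contractions by the usual quantile comparison.

**Lemma 3.7.** *Let $W\ge0$ have a distribution function $F$ that is positive on $(0,\infty)$. Suppose that, for almost every $t>0$ with $F(t)<1$,*

$$F'(t)\ge g_k(s),\qquad\text{where }G_k(s)=F(t).$$

*Then $W$ is a $k$-contraction.*

*Proof.* The nondecreasing function $\Theta=G_k^{-1}\circ F$ has derivative at least 1 at almost every $t>0$ where it is finite. So $\Theta(t_2)-\Theta(t_1)\ge t_2-t_1$ for $t_1<t_2$ in that range. Its generalized inverse $T(s)=\inf\{t\ge0:\Theta(t)\ge s\}$ is therefore 1-Lipschitz, and $T(\Gamma_k)$ has distribution function $F$. ∎

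## 4 Perfect Involutions for Log-Concave Targets

By Lemmas 3.2 and 3.3, only essentially bounded densities can have perfect involutions. For such a density, shift the energy so that $U=\log(\|p\|_\infty/p(\phi))\ge0$. Define the normalized level-set volume

$$V(t)=\|p\|_\infty\,\operatorname{vol}\{p\ge e^{-t}\|p\|_\infty\}.$$

It vanishes for $t<0$ and is positive for $t>0$. The law of $U$ is $e^{-t}\,dV(t)$, so

$$\mathbb P(U\le t)\le V(t)\le e^t. \tag{2}$$

Tonelli's theorem also gives

$$\mathbb P(U\le t)=e^{-t}V(t)+\int_{-\infty}^te^{-u}V(u)\,du,\qquad
\mathbb P(U>t)=-e^{-t}V(t)+\int_t^\infty e^{-u}V(u)\,du. \tag{3}$$

Lemma 3.3 implies $m^*\ge2\operatorname{Var}U$. For log-concave densities, the sharp varentropy bound of Nguyen and Wang states that $\operatorname{Var}U\le n$ (see [9]). The next theorem shows that the worst case of this simple obstruction is the true worst case.

**Theorem 4.1 ($2n$ Gaussians suffice).** *Every log-concave density $p$ on $\mathbb R^n$ satisfies $m^*(p)\le2n$. Equality holds for $p(\phi)=2^{-n}e^{-\|\phi\|_1}$.*

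*Proof.* Log-concave densities are bounded. By Lemmas 3.2 and 3.5, it suffices for the upper bound to show that $U$ is an $n$-contraction. Let $F$ be its distribution function.

By the Brunn–Minkowski inequality, $V^{1/n}$ is concave on $(0,\infty)$. Fix a point $t>0$ of differentiability with $F(t)<1$. The tangent line $\ell$ to $V^{1/n}$ at $t$ has positive slope, since otherwise $V$ would be constant beyond $t$. Let $a<t$ be its zero, and put $\widetilde V=\ell_+^n$.

Then $\widetilde V\ge V$, and the two functions have the same value and derivative at $t$. The measure $e^{-u}d\widetilde V(u)$ is a multiple $\kappa$ of the law of $a+\Gamma_n$. Comparing (3) with the same identities for $\widetilde V$ gives, with $s_1=t-a$,

$$F'(t)=\kappa g_n(s_1),\qquad F(t)\le\kappa G_n(s_1),\qquad 1-F(t)\le\kappa(1-G_n(s_1)).$$

Define $s$ by $G_n(s)=F(t)$. If $s\ge s_1$, then

$$\frac{F'(t)}{F(t)}\ge\frac{g_n(s_1)}{G_n(s_1)}\ge\frac{g_n(s)}{G_n(s)}.$$

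If $s\le s_1$, then

$$\frac{F'(t)}{1-F(t)}\ge\frac{g_n(s_1)}{1-G_n(s_1)}\ge\frac{g_n(s)}{1-G_n(s)}.$$

In both cases $F'(t)\ge g_n(s)$, so Lemma 3.7 applies.

For the Laplace density, $U\sim\Gamma_n$, and hence $m^*\ge2\operatorname{Var}U=2n$. ∎

## 5 Perfect Involutions for General Targets

In general the energy can have atoms and gaps, and its variance no longer tells us whether a perfect involution exists. The deciding property is the growth of $V$.

**Definition 5.1 (Doubling index).** Let $D(p)$ be the least positive integer $D$ such that

$$V(s)\le(2s/t)^D\,V(t)\qquad\text{whenever }0<t\le s\text{ and }s\ge D. \tag{4}$$

Set $D(p)=\infty$ if no such integer exists or if $p$ is not essentially bounded.

Condition (4) persists when $D$ increases. The index is finite exactly when $p$ is essentially bounded, $V(2t)/V(t)$ is bounded for $t\ge1$, and $V(t)$ is at least a constant times a power of $t$ on $(0,1]$. Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

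**Theorem 5.2 (Characterization).** *Every probability density $p$, in every dimension, satisfies*

$$D(p)/64\le m^*(p)\le C\,D(p)^2.$$

*In particular, $p$ has a perfect involution if and only if $D(p)<\infty$.*

For a finite mixture of nondegenerate Gaussians, $V(t)$ is comparable to $t^{n/2}$ for $t\ge1$. By Taylor expansion at a maximum, it is at least a multiple of $t^{n/2}$ for $t\le1$. Thus $m^*<\infty$. For a Student $t$ density, $V$ grows exponentially, so $m^*=\infty$ even though $\operatorname{Var}U$ is finite.

Both orders in the theorem occur. The Laplace density has $V(t)=t^n/n!$, so $D=n$ and $m^*=2n$.

For the quadratic order, take $p=\frac12N(0,\mathrm{Id}_n)+\frac12N(0,4\,\mathrm{Id}_n)$. The set $\{U\le t\}$ lies between the balls of radii $\sqrt{2t}$ and $\sqrt{8t}$, so $D\le n$. Under the $i$th component, the mean of $-\log p$ lies in $[h_i,h_i+\log2]$, where $h_i$ is the entropy of that component. Since $h_2-h_1=n\log2$,

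$$m^*\ge2\operatorname{Var}U\ge\tfrac12(n-1)^2\log^22.$$

### 5.1 Proof of the lower bound

If $V$ grows abruptly, then at certain total energies most of the mass comes from states with large $U$. These states must be matched with one another, and independence makes such pairs too rare.

Suppose that $k=m^*(p)<\infty$. Padding to $2k$ auxiliary variables gives a $k$-exchange. Put $H=U+K=U'+K'$. Both $(U,H)$ and $(U',H)$ have the law

$$\frac{e^{-h}(h-u)^{k-1}}{(k-1)!}\,\mathbf 1\{h>u\}\,dV(u)\,dh.$$

Fix $t\ge32k$. Let $A$ be the event $3t/2\le H\le3t/2+1$, and let $J=(1-e^{-1})e^{-3t/2}/(k-1)!$. Then

$$\mathbb P(A)\ge J(t/4)^{k-1}V(5t/4),\qquad \mathbb P(A,\,U\le t)\le J(2t)^{k-1}V(t). \tag{5}$$

Lemma 3.3, Markov's inequality and (2) give $V(5t/4)\ge1/2$. Also $(t/4)^{k-1}\ge(k-1)!$, so $\mathbb P(A)\ge e^{-3t/2}/4$. By independence, Lemma 3.3 and $\mathbb Ee^{7\Gamma_k/8}=8^k$,

$$\mathbb P(U>t,\,U'>t)\le64^ke^{-7t/4}\le e^{-3t/2}/8\le\mathbb P(A)/2.$$

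It follows that $\mathbb P(A)\le2\,\mathbb P(A,\,U\le t)+\mathbb P(A)/2$. With (5), this yields $V(5t/4)\le8^kV(t)$. Iterating, and using $8<(5/4)^{10}<10$, we obtain

$$V(s)\le10^k(s/t)^{10k}V(t)\qquad(s\ge t\ge32k). \tag{6}$$

For $0<t<32k$, put $\tau=\min(t,k)\ge t/32$. Then

$$V(t)\ge G_k(\tau)\ge e^{-\tau}\tau^k/k!\ge e^{-k}\bigl(t/(32k)\bigr)^k.$$

By (2), $V(32k)\le e^{33k}(32k/t)^kV(t)$. Combining this with (6) gives

$$V(s)\le(10e^{33})^k(s/t)^{10k}V(t)\le(2s/t)^{64k}V(t)$$

for all $s\ge32k$ and $0<t\le s$. Hence $D(p)\le64k$. ∎

### 5.2 Proof of the upper bound

We smooth $U$ with a gamma variable of shape $D^2$, and show that the result is a contraction of a gamma variable of shape $CD^2$.

Increasing $D$ if necessary, assume that (4) holds with $D\ge32$. Put $j=D^2$ and $W=U+\Gamma_j$, with independent summands. The density of $W$ is $q=g_jw$, where

$$w(t)=\mathbb E\bigl[e^U(1-U/t)_+^{j-1}\bigr]=\mathbb E\,V(tB),\qquad \mathbb P(B\ge b)=(1-b)^{j-1}\quad(0\le b\le1).$$

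The function $w$ is positive, nondecreasing and continuously differentiable on $(0,\infty)$.

Let $\psi(y)=y-1-\log y$. Stirling's formula and the inequality $|\log y|\le1+\psi(y)$ give, for all integers $k\ge1$ and all $y>0$,

$$ck^{-1/2}e^{-(k+1)\psi(y)}\le g_k(ky)\le Ck^{-1/2}e^{-(k-1)\psi(y)}. \tag{7}$$

**Lemma 5.3.** *For $t\ge j$, we have $tw'(t)\le CD\,w(t)$.*

*Proof.* Differentiating $w(t)=\frac{j-1}t\int_0^t(1-u/t)^{j-2}V(u)\,du$ gives

$$tw'(t)\le(j-1)(j-2)\int_0^1b(1-b)^{j-3}V(tb)\,db.$$

For $b\le16/D$ we have $(j-2)b/(1-b)\le32D$, so this range contributes at most $32D\,w(t)$.

For $b=z/D$ with $z\ge16$, condition (4) gives $V(tb)\le(2z)^DV(t/D)$. We also have $(1-b)^{j-3}\le e^{-Dz/2}$ and

$$w(t)\ge(1-1/D)^{j-1}V(t/D)\ge e^{-2D}V(t/D).$$

This range therefore contributes at most

$$w(t)\,D^2\int_{16}^\infty z\,\bigl(2e^2ze^{-z/2}\bigr)^Ddz\le Cw(t),$$

because the expression in parentheses is less than $1/2$ and decays exponentially. ∎

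**Lemma 5.4.** *For every $y>0$, we have $w(jy)\ge ce^{-Cj\psi(y)}$.*

*Proof.* First let $y<1/2$. By (4),

$$1=\int_0^\infty e^{-s}V(s)\,ds\le V(D)\bigl(1+(2/D)^DD!\bigr)\le3V(D).$$

Using (4) again,

$$w(jy)\ge\mathbb P(B\ge1/j)\,V(y)\ge\frac1{3e}\Bigl(\frac y{2D}\Bigr)^D.$$

This suffices, since $\psi(y)\ge\frac14\log(1/y)$ in this range.

Now let $y\ge1/2$. By (2) and (4), $V(s)\le(2es/D)^D\le e^{s/2}$ for $s\ge8D$. So (3) gives $\mathbb P(U\le8D)\ge1/2$. For $0\le u\le8D$, the number $a=u/(jy)$ is at most $16/D\le1/2$. Hence

$$e^u(1-a)^{j-1}\ge e^{u-ja-ja^2}\ge\exp\bigl(-8D(1/y-1)_+-256\bigr).$$

Finally, $(1/y-1)_+\le3\sqrt{\psi(y)}$ and $2D\sqrt{\psi(y)}\le1+j\psi(y)$. ∎

**Lemma 5.5.** *For $k\ge1$ and $s>0$,*

$$\frac ks-1\le\frac{g_k(s)}{G_k(s)}\le\frac{k+2\sqrt k}{\min(s,k)}-1,\qquad
\frac{g_k(s)}{1-G_k(s)}\le1-\frac{k-2\sqrt k}{\max(s,k)}.$$

*Proof.* Integrating $(sg_k)'=(k-s)g_k$ gives

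$$\frac{sg_k(s)}{G_k(s)}=k-s+\mathbb E[s-\Gamma_k\mid\Gamma_k\le s],\qquad
\frac{sg_k(s)}{1-G_k(s)}=s-k+\mathbb E[\Gamma_k-s\mid\Gamma_k>s].$$

The lower bound follows. By log-concavity of $G_k$ and $1-G_k$, the first conditional mean is nondecreasing in $s$ and the second is nonincreasing.

At $s=k$, both are at most $2\sqrt k$. Indeed, $\mathbb E(\Gamma_k-k)_\pm\le\sqrt k/2$, and a log-concave variable lies on each side of its mean with probability at least $1/e$ [14].

This proves the first upper bound for $s\le k$ and the second for $s\ge k$. Monotonicity of $g_k/G_k$ and $g_k/(1-G_k)$ gives the remaining cases. ∎

*Proof of the upper bound in Theorem 5.2.* Let $k=Mj$, where the positive integer $M$ will be an absolute constant. The constants below do not depend on $M$. Let $F$ be the distribution function of $W$.

Suppose that $F(t)=G_k(s)$ but $q(t)<g_k(s)$. Write $t=jy$ and $s=kx$. We first show that $y$ cannot be much farther from 1 than $x$ is.

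Since $w$ is nondecreasing, $q(t)/F(t)\ge g_j(t)/G_j(t)\ge1/y-1$. By our supposition, $q(t)/F(t)<g_k(s)/G_k(s)$. Lemma 5.5 then gives

$$y\ge\frac{\min(x,1)}{1+2/D}. \tag{8}$$

If $y\ge1$, put $\alpha=j+CD$. For $u\ge t$, Lemma 5.3 gives

$$q(u)/q(t)\le(u/t)^\alpha e^{-(u-t)}\le e^{-(1-\alpha/t)(u-t)}.$$

Thus $q(t)/(1-F(t))\ge1-\alpha/t$, and Lemma 5.5 gives

$$y\le\max(x,1)\,\frac{1+C/D}{1-2/D}. \tag{9}$$

This bound is trivial if $y<1$.

By (8) and (9), $y=\tilde xe^\theta$ with $\tilde x$ between 1 and $x$, and $|\theta|\le C/D$. We have

$$\psi(y)=\psi(\tilde x)+(\tilde x-1)(e^\theta-1)+\psi(e^\theta).$$

Since $\psi(\tilde x)\le\psi(x)$ and $|\tilde x-1|\le C(\sqrt{\psi(x)}+\psi(x))$, it follows that $j\psi(y)\le C(1+j\psi(x))$. Lemma 5.4 and (7) now give

$$q(t)\ge\frac cD\,e^{-Cj\psi(x)},\qquad g_k(s)\le\frac C{D\sqrt M}\,e^{-(Mj-1)\psi(x)}.$$

For a sufficiently large absolute $M$, these contradict $q(t)<g_k(s)$.

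By Lemma 3.7, $W$ is a $k$-contraction. Lemmas 3.5, 3.6 and 3.2 give $m^*(p)\le2(M+1)D^2$. ∎

## 6 Involutive Networks at the Threshold

The perfect involutions constructed above are only known to be measurable. We now show that networks approach them with no additional auxiliary variables, provided $m>n$. We also show that allowing approximation does not lower the threshold.

Let $J_f$ be the law of two successive states of the stationary chain. Define

$$\operatorname{err}(f)=\|J_f-p\otimes p\|_{\mathrm{TV}}=\int\|P_f(\phi,\cdot)-p\|_{\mathrm{TV}}\;p(\phi)\,d\phi.$$

For $m>n$, let $\sigma$ be the coordinate permutation that swaps $\phi$ with $\pi_{1..n}$. An *additive coupling layer* adds to one group of coordinates a function of the others [12]. If $h$ is a composition of such layers given by neural networks, then $h^{-1}\circ\sigma\circ h$ is a volume-preserving involutive network in the sense of [1].

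**Theorem 6.1 (Networks attain the threshold).**

1. *If $m\ge\max(m^*(p),n+1)$, then for every $\varepsilon>0$ some network $\mathcal I=h^{-1}\circ\sigma\circ h$ has $\operatorname{err}(\mathcal I)<\varepsilon$. The map $h$ consists of two additive coupling layers, each using a ReLU network with one hidden layer.*
2. *If $2\le m<m^*(p)$, then $p\otimes p$ is not a weak limit of laws $J_f$ of volume-preserving involutions. In particular, $\inf_f\operatorname{err}(f)>0$.*

Together with Theorem 4.1, this proves the claim about $m=n+6$ in the introduction.

The proof of the first part replaces a perfect involution by a permutation of small cubes, in the spirit of Lax [13]. The following lemma implements such permutations. Put $d=n+m$.

**Lemma 6.2.** *Let $z\mapsto z^*$ be an involution of a finite set $\mathcal C\subset\mathbb Z^d$, and let $0<r<1/2$. There is a map $h$ of the form in Theorem 6.1 such that*

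$$(h^{-1}\circ\sigma\circ h)(z+v)=z^*+\sigma v\qquad(z\in\mathcal C,\ \|v\|_\infty\le r).$$

*Proof.* For a large integer $L$, the form $\lambda(z)=\sum_{i=1}^dL^{i-1}z_i$ is injective on $\mathcal C$. Let $\chi$ be a continuous piecewise linear function that equals $a$ on $[a-r,a+r]$ for every integer $a$ occurring as a coordinate in $\mathcal C$.

On input $x$, the first layer adds $\sum_{i\ge2}L^{i-1}\chi(x_i)$ to $x_1$. For $x=z+v$, the first coordinate becomes $\lambda(z)+v_1$, which identifies $z$.

The second layer adds a continuous piecewise linear function of the first coordinate to the others. Its value can be prescribed on each of the disjoint intervals $[\lambda(z)-r,\lambda(z)+r]$. Choose these values so that

$$h(z+v)=\lambda(z)e_1+\lambda(z^*)e_{n+1}+v.$$

Then $\sigma h(z+v)=h(z^*+\sigma v)$. Both layers use sums of univariate functions with finitely many linear pieces, which one hidden ReLU layer represents exactly. ∎

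*Proof of Theorem 6.1, part 1.* Let $f$ be perfect, and fix $\eta>0$. Choose $\delta$ so small that averaging over the grid cubes of side $\delta$ changes each of $\rho$ and $p\otimes p$ by less than $\eta$ in $L^1$. Write $\bar\rho$ for the averaged $\rho$, and $\bar\rho(Q)$ for its value on a cube $Q$.

The numbers $a(Q,Q')=\operatorname{vol}(Q\cap f^{-1}Q')$ are symmetric, and their row sums are $\delta^d$. Keep those for which both cubes lie in a large finite family, and round them down to multiples of $\delta^d/N$ for a large integer $N$. The resulting symmetric array $\tilde a$ can be made to satisfy

$$\sum_{Q,Q'}(a-\tilde a)(Q,Q')\,\bar\rho(Q)<\eta.$$

In each $Q$, choose disjoint slabs $S(Q,Q')$ of volumes $\tilde a(Q,Q')$ by cutting only the last coordinate, at multiples of $\delta/N$. Since $m>n$, the permutation $\sigma$ fixes that coordinate. So a unique map of the form "$\sigma$ followed by a translation" sends $S(Q,Q')$ onto $S(Q',Q)$, and its inverse has the same form.

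Together these maps define an involution $\tilde f$ that permutes finitely many cubes of side $\delta/N$. Shrink these cubes slightly and equally about their centers, so that their union $\Omega$ has $\bar\rho$-mass greater than $1-2\eta$. After rescaling and shifting the grid, Lemma 6.2 gives a network $\mathcal I$ that agrees with $\tilde f$ on $\Omega$.

Since $\rho\circ f=\rho$ almost everywhere, (1) gives

$$r(\mathcal I)\le4\eta+\sum_{Q,Q'}a(Q,Q')\,|\bar\rho(Q)-\bar\rho(Q')|
=4\eta+\|\bar\rho-\bar\rho\circ f\|_1\le6\eta.$$

It remains to control the proposal. Let $\nu(Q,Q')$ be the uniform law on the product of the $\phi$-projections of $Q$ and $Q'$. For a uniform point of $S(Q,Q')$, the pair $(\phi,\phi')$ produced by $\tilde f$ has law $\nu(Q,Q')$, because $\phi'$ is a translate of $\pi_{1..n}$. Put

$$\Lambda=\sum_{Q,Q'}a(Q,Q')\,\bar\rho(Q)\,\nu(Q,Q').$$

Under $\mathcal I$, the image of $\bar\rho\mathbf 1_\Omega$ in the variables $(\phi,\phi')$ is dominated by $\Lambda$ and has mass greater than $1-2\eta$. So the law of $(\phi,\phi')$ under $\mathcal I$ and $\rho$ is within $5\eta$ of $\Lambda$ in total variation.

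On the other hand, $\Lambda$ is the grid average of the law of $(\phi,\phi')$ under $f$ and $\bar\rho$. That law is within $\eta$ of $p\otimes p$, so $\Lambda$ is within $2\eta$ of $p\otimes p$. Including rejections, $\operatorname{err}(\mathcal I)\le13\eta$. ∎

*Proof of Theorem 6.1, part 2.* Suppose that $J_{f_i}\to p\otimes p$ weakly. The diagonal is closed and has $(p\otimes p)$-measure zero, so $r(f_i)\to0$.

Let $Z\sim\rho$. By (1), the law of $f_i(Z)$ tends to $\rho$ in total variation. Along a subsequence, $(Z,f_i(Z))$ therefore converges weakly to a pair $(Z,Z')$. Both marginals of this pair are $\rho$, and its two $\phi$-components are independent.

Put $\beta=\rho/(1+\rho)$. Then $\mathbb E|\beta(Z)-\beta(f_i(Z))|\le2r(f_i)\to0$. Approximate $\beta$ in $L^1(\rho)$ by bounded continuous functions. Because the marginals converge in total variation, we may pass to the limit and obtain $\beta(Z)=\beta(Z')$ almost surely.

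Thus $\rho(Z)=\rho(Z')$, and the energies of $(Z,Z')$ form an $(m/2)$-exchange. Lemma 3.2 gives $m^*(p)\le m$, a contradiction. ∎

## 7 Discussion

Volume preservation and a fixed Gaussian auxiliary law are compatible with exact independent sampling for a large class of targets. The cost is a number of auxiliary variables governed by the volumes of the level sets. That number is at most $2n$ for log-concave targets, can be quadratic in $n$ for a mixture of two Gaussians, and is infinite for Student $t$ targets. Network capacity cannot make up for missing auxiliary variables.

These results concern expressive power. We give no useful bound on the size of the networks and no guarantee about training. The error in Theorem 6.1 is averaged over the starting state.

Two questions remain open here. We do not know whether smooth log-concave targets always have continuous perfect involutions with $2n$ Gaussians. We also do not know a simple formula that determines $m^*(p)$ up to a constant factor for each individual target.

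## References

1. S. Spanbauer, C. Freer and V. Mansinghka. Deep involutive generative models for neural MCMC. arXiv:2006.15167, 2020.
2. L. Tierney. A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.* 8, 1998.
3. K. Neklyudov, M. Welling, E. Egorov and D. Vetrov. Involutive MCMC: a unifying framework. arXiv:2006.16653, 2020.
4. J. Song, S. Zhao and S. Ermon. A-NICE-MC: adversarial training for MCMC. arXiv:1706.07561, 2017.
5. E. Egorov, R. Valperga and E. Gavves. Ai-Sampler: adversarial learning of Markov kernels with involutive maps. arXiv:2406.02490, 2024.
6. R. M. Neal. MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*, 2011.
7. F. Draxler, S. Wahl, C. Schnörr and U. Köthe. On the universality of volume-preserving and coupling-based normalizing flows. arXiv:2402.06578, 2024.
8. M. Piccioni and J. Wesołowski. Reversible Markov kernels and involutions on product spaces. arXiv:2408.08646, 2024.
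9. M. Fradelizi, M. Madiman and L. Wang. Optimal concentration of information content for log-concave densities. arXiv:1508.04093, 2015.
10. V. Natarovskii, D. Rudolf and B. Sprungk. Quantitative spectral gap estimate and Wasserstein contraction of simple slice sampling. arXiv:1903.03824, 2019.
11. P. A. Petrosyan and H. H. Tepanyan. Interval edge-colorings of composition of graphs. arXiv:1508.00158, 2015.
12. L. Dinh, D. Krueger and Y. Bengio. NICE: non-linear independent components estimation. arXiv:1410.8516, 2014.
13. P. D. Lax. Approximation of measure preserving transformations. *Comm. Pure Appl. Math.* 24, 1971.
14. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.
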